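# Meta-modelling of roles with primitive pairs makes $\mathcal{ALCHOIQ}$ Ackermann-complete, and undecidable with one transitive role

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motz, Rohrer and Severi extended Description Logics with axioms that equate an individual with a concept, interpreted over well-founded sets. We allow an individual to be equated with a role as well, so that a concept can consist of the pairs of a role. If ordered pairs are primitive objects, consistency becomes Ackermann-complete for every logic between $\mathcal{ALCOIF}$ and $\mathcal{ALCHOIQ}$. One transitive role makes it undecidable. This holds for a fixed set of meta-modelling axioms, and without counting along any role that is transitive or has meta-modelling. If pairs are Kuratowski sets, both lower bounds hold without nominals, hence inside $\mathcal{SHIQ}$. The upper bound is proved only for primitive pairs.

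**Keywords:** Description Logic, Meta-modelling, Well-founded sets, Undecidability, Vector addition systems

## 1 Introduction

Two ontologies often describe one object at different granularities, for instance as an individual $river$ and as a concept $River$. Motz, Rohrer and Severi [14] integrate them with an axiom $river =_{\mathsf m} River$, which says that both names denote the same well-founded set. A set of such axioms is an *Mbox*. They proved that consistency is decidable for $\mathcal{ALCQ}$ with Mboxes and proposed to study stronger logics.

As long as the Mbox mentions only concepts, it does not raise the complexity even of $\mathcal{SHIQ}$ or $\mathcal{SHOIQ}$ (Remark 1). But the same mismatch of granularity arises for relationships, which one ontology may represent by a role and another by a concept. In this paper we admit axioms $a =_{\mathsf m} R$, where $R$ is a role, and obtain three results.

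1. For $\mathcal{ALCOIF}$, consistency is Ackermann-hard (Theorem 1).
2. With one transitive role it is undecidable, even if the Mbox is fixed and functional roles are neither transitive nor mentioned in the Mbox (Theorem 2).
3. For $\mathcal{ALCHOIQ}$ with primitive pairs it is decidable, over models of any cardinality, and the first bound is tight (Theorem 3).

The two lower bounds hold for primitive pairs and for Kuratowski pairs. Kuratowski pairs leave the domains of [14] unchanged, and with them no nominals are needed. Both bounds use individuals that are equated with a concept and a role at once.

The language has no constructor that leads from a pair to its components. The hardness comes from two facts: a pair is determined by its components, and it lies above them in the meta-modelling hierarchy.

*Related Work.* The tableau algorithm of [14] was extended to $\mathcal{SHIQ}$ in [15], and consistency for $\mathcal{ALC}$ with Mboxes is ExpTime-complete [11]. These works equate individuals with concepts only.

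Meta-modelling of roles has been studied under semantics that do not make the pairs of a role into domain elements. There it preserves the complexity of $\mathcal{SHIQ}$ [5] and the decidability of $\mathcal{SROIQ}$ [7,8]. Motik [13] observed that an equality between role names can bring a transitive role into a number restriction, which causes undecidability. He recovered decidability by excluding such equalities. His argument applies to unrestricted Mboxes too, but the restriction in Theorem 2 rules it out.

Our reductions borrow three ideas. Comparison of cardinalities is a known source of undecidability [1,6]. Products of concepts are obtained through a nominal in [17]. Runs of counter systems are encoded by matching increments with later decrements in [2,3]. In [1,6] and [2,3] the cardinality comparison or the order is supplied by the logic, whereas here it must be extracted from the Mbox. Lemma 4 adapts the model construction of [14].

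*Organization of the paper.* Section 2 gives an example and Section 3 the definitions. Sections 4 and 5 prove the lower bounds. Section 6 describes a decision procedure, Section 7 proves it correct, and Section 8 concludes.

## 2 An Example on Hydrography

Suppose that one ontology has a role $flowsInto$, a second describes the same facts by a concept $Confluence$, and a catalogue lists this relationship as an individual $flow$. We integrate them with
$$flow =_{\mathsf m} flowsInto, \qquad flow =_{\mathsf m} Confluence .$$
The instances of $Confluence$ are now the pairs in $flowsInto$.

*Example 1.* Add $flowsInto(queguay,uruguay)$, $flowsInto(negro,uruguay)$ and $queguay\neq negro$. Then $Confluence$ has at least two instances. In general, the Mbox turns a number of pairs into a number of elements.

*Example 2.* Add instead $Confluence(c)$ and $\exists flowsInto.\top\sqsubseteq Confluence$. Then $c$ is a pair whose first component is a confluence, hence again a pair, and so on. This contradicts well-foundedness. The cycle test of [14] would not notice it, since $flow$ is not asserted to belong to any concept.

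## 3 Meta-modelling of Roles

We use the usual letters: $\mathcal H$ for role inclusions, $\mathcal O$ for nominals, $\mathcal I$ for inverse roles, $\mathcal F$ for functionality statements and $\mathcal Q$ for qualified number restrictions. The logic $\mathcal S$ is $\mathcal{ALC}$ with transitivity statements. We abbreviate $\exists R.\top$ to $\exists R$.

For a Description Logic $\mathcal L$, an ontology in $\mathcal{LM}^r$ is a triple $\mathcal O=(\mathcal T,\mathcal A,\mathcal M)$. Here $(\mathcal T,\mathcal A)$ is an ontology in $\mathcal L$, with the role statements included in $\mathcal T$. The Mbox $\mathcal M$ is a finite set of axioms $a=_{\mathsf m}A$ and $a=_{\mathsf m}R$, where $a$ is an individual, $A$ a concept name and $R$ a role name. Its set of individuals is $\mathsf{dom}(\mathcal M)$.

**Definition 1 (Pairs and Ranks).** Let $S_0$ be a non-empty set of atoms.

- With *Kuratowski pairs*, $\langle x,y\rangle=\{\{x\},\{x,y\}\}$ and $S_{n+1}=S_n\cup\mathcal P(S_n)$.
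- With *primitive pairs*, $\langle x,y\rangle$ is neither an atom nor a set, and $S_{n+1}=S_n\cup\mathcal P(S_n)\cup\{\langle x,y\rangle\mid x,y\in S_n\}$.

The *rank* of $x$ is the least $n$ with $x\in S_n$.

In both cases a pair determines its components and has greater rank than they do. A set has greater rank than its members.

**Definition 2 (Model of an Ontology).** A *model* of $\mathcal O$ is a model $\mathcal I$ of $(\mathcal T,\mathcal A)$ such that:

1. its domain is contained in $S_N$ for some $S_0$ and some $N\in\mathbb N$;
2. $a^{\mathcal I}=A^{\mathcal I}$ for each $a=_{\mathsf m}A$ in $\mathcal M$;
3. $a^{\mathcal I}=R^{\mathcal I}$ for each $a=_{\mathsf m}R$ in $\mathcal M$, where $R^{\mathcal I}$ is a set of pairs $\langle x,y\rangle$.

The least such $N$ is the *level* of $\mathcal I$. An ontology is *consistent* if it has a model.

We write $P\doteq R$ for the two axioms $r=_{\mathsf m}P$ and $r=_{\mathsf m}R$, with $r$ a fresh individual. They force $P^{\mathcal I}=R^{\mathcal I}$.

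Our reductions use a single nominal $\{o\}$, which Kuratowski pairs can simulate. Call a model *extensible* if $o^{\mathcal I}=\{\alpha\}$ for an atom $\alpha$, and it remains a model when finitely many elements are added to its domain without changing the interpretation of any name.

**Lemma 1 (Removing the Nominal).** *Assume Kuratowski pairs, and let $\{o\}$ be the only nominal of $\mathcal O$. Obtain $\mathcal O'$ by replacing $\{o\}$ with a fresh concept name $One$ and adding, with fresh $D,E,Q,d,o'$,*
$$E\doteq Q,\quad d=_{\mathsf m}D,\quad E(d),\quad One\sqsubseteq D,\quad One(o),\quad (D\sqcap\neg One)(o').$$
*Every model of $\mathcal O'$ is a model of $\mathcal O$. If $\mathcal O$ has an extensible model, then $\mathcal O'$ is consistent.*

*Proof.* In a model of $\mathcal O'$ we have $D^{\mathcal I}=d^{\mathcal I}\in Q^{\mathcal I}$. So $D^{\mathcal I}$ is a Kuratowski pair and has at most two members. One of them lies outside $One^{\mathcal I}$, hence $One^{\mathcal I}=\{o^{\mathcal I}\}$.

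Given an extensible model, take an atom $\beta\ne\alpha$. Add $\alpha$, $\beta$, $\{\alpha,\beta\}$, $\langle\alpha,\beta\rangle$ and $\{\langle\alpha,\beta\rangle\}$ to the domain. Interpret $E$ and $Q$ as $\{\langle\alpha,\beta\rangle\}$, $d$ and $D$ as $\langle\alpha,\beta\rangle$, $o'$ as $\{\alpha,\beta\}$, and $One$ as $\{\{\alpha\}\}$. This satisfies the new axioms. ∎

## 4 Ackermann-Hardness

A *vector addition system with states* (VASS) has finitely many states, transitions and counters. Counters range over $\mathbb N$. Each transition goes from a state to a state and increments or decrements one counter. A run is *accepting* if it goes from $q_{\rm in}$ to $q_{\rm fin}$ and all counters are zero at both ends. We may assume that no transition leaves $q_{\rm fin}$.

Deciding whether a VASS has an accepting run is Ackermann-complete under primitive recursive reductions, and in particular is not primitive recursive. The lower bound is from [4,9] and the upper bound from [10].

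We represent each step of a run by a pair. Its first component is the previous step. If the step is a decrement, its second component is the increment that it cancels. Well-foundedness then forces the increment to come first.

**Definition 3 (Ontology of a VASS).** For each transition $t$ of a VASS $V$, the ontology $\mathcal O_V$ contains $P_t\doteq R_t$. Let $At_q$ be the union of the $P_t$ such that $t$ ends in $q$, together with $\{o\}$ if $q=q_{\rm in}$. Let $Inc_i$ be the union of the $P_t$ such that $t$ increments counter $i$. The remaining axioms say the following.

- **(V1)** The concepts $\{o\}$ and $P_t$, for all $t$, are pairwise disjoint.
- **(V2)** Each $R_t$ is functional, the concepts $\exists R_t$ are pairwise disjoint, and $\exists R_t\sqsubseteq At_q$ if $t$ starts in $q$.
- **(V3)** $\exists R_t^-\sqsubseteq\{o\}$ if $t$ is an increment.
- **(V4)** For each counter $i$, with $t$ ranging over its decrements: each $R_t^-$ is functional, the concepts $\exists R_t^-$ are pairwise disjoint, and their union is equivalent to $Inc_i$.
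- **(V5)** $At_{q_{\rm fin}}(e)$, for an individual $e$.

**Lemma 2.** *For either kind of pairs, if $\mathcal O_V$ has a model of level $N$, then $V$ has an accepting run of length at most $N$. If $V$ has an accepting run, then $\mathcal O_V$ has an extensible model.*

*Proof.* Let $\mathcal I$ be a model and $W=\bigcup_tP_t^{\mathcal I}=\bigcup_tR_t^{\mathcal I}$. By (V2), each element is the first component of at most one pair in $W$. Put $s_0=o^{\mathcal I}$, and let $s_{j+1}$ be the pair in $W$ with first component $s_j$, if there is one. Ranks increase strictly along this sequence.

Every $z\in W$ is some $s_j$, by induction on rank. Indeed, by (V2) its first component is $s_0$ or a member of $W$, and it has smaller rank. By (V5), $e^{\mathcal I}=s_m$ for some $m$, and $m\le N$. The concepts $At_q$ are pairwise disjoint and no transition leaves $q_{\rm fin}$, so the sequence stops at $s_m$. Thus $W=\{s_1,\dots,s_m\}$.

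Let $t_j$ be the unique transition with $s_j\in P_{t_j}^{\mathcal I}$. Since also $s_j\in R_{t_j}^{\mathcal I}$, (V2) shows that $t_1\cdots t_m$ is a path from $q_{\rm in}$ to $q_{\rm fin}$.

If $t_j$ decrements $i$, then by (V4) $s_j=\langle s_{j-1},s_k\rangle$, where $t_k$ increments $i$. Comparing ranks gives $k<j$. By (V4) again, $j\mapsto k$ is a bijection from the decrements of $i$ in the path onto its increments. So counter $i$ never becomes negative and ends at zero.

Conversely, let $t_1\cdots t_m$ be an accepting run. Put $s_0=o^{\mathcal I}=\{\alpha\}$. If $t_j$ is an increment, put $s_j=\langle s_{j-1},s_0\rangle$. If $t_j$ is the $n$th decrement of a counter, put $s_j=\langle s_{j-1},s_k\rangle$, where $t_k$ is the $n$th increment of that counter. Here $k<j$, and the $s_j$ are distinct because their ranks increase.

Set $P_t^{\mathcal I}=R_t^{\mathcal I}=\{s_j\mid t_j=t\}$ and $e^{\mathcal I}=s_m$. The domain consists of the $s_j$ and the sets $R_t^{\mathcal I}$. Then (V1)–(V5) hold. An added element satisfies the left side of no concept inclusion and has no neighbours, so the model is extensible. ∎

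**Theorem 1 (Ackermann-Hardness).** *Consistency is Ackermann-hard in $\mathcal{ALCOIFM}^r$ with either kind of pairs, and in $\mathcal{ALCIFM}^r$ with Kuratowski pairs. In these cases, no primitive recursive function of the size of a consistent ontology bounds the least level of its models.*

*Proof.* The ontology $\mathcal O_V$ is computable in polynomial time, so hardness follows from Lemmas 2 and 1. A primitive recursive bound on the level would bound the length of a shortest accepting run. Exhaustive search would then decide the VASS problem in primitive recursive time. ∎

## 5 Undecidability with One Transitive Role

A *system* is a finite set of equations of the forms $x=1$, $x+y=z$ and $x\cdot y=z$, to be solved in positive integers. Matiyasevich's theorem [12] says that every recursively enumerable set is Diophantine. By naming subterms, we obtain a system $\Sigma_0$ with a variable $x_0$ such that
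$$H=\{n\mid\Sigma_0\text{ has a solution with }x_0=n\}$$
is recursively enumerable but not recursive.

We represent numbers by cardinalities. Write $C\sim D$ for the axioms $C\equiv\exists F$ and $D\equiv\exists F^-$, where $F$ is a fresh role and both $F$ and $F^-$ are declared functional. A suitable interpretation of $F$ exists exactly when $|C^{\mathcal I}|=|D^{\mathcal I}|$. The Mbox serves to multiply cardinalities and to keep them finite.

**Definition 4 (Ontology of a System).** The ontology $\mathcal O_\Sigma$ of a system $\Sigma$ has the following axioms.

- **(D1)** $Succ\doteq G$, $\ \exists G\sqsubseteq Num$, $\ \exists G^-\sqsubseteq\{o\}$, $\ Num\equiv\{o\}\sqcup Succ$, $\ (Num\sqcap\neg\exists G)(e)$.
- **(D2)** $T$ is transitive, $\ Sq\doteq T$, $\ \exists T\sqcup\exists T^-\sqsubseteq Num$, $\ Num\sqsubseteq\exists T.\{o\}\sqcap\exists T^-.\{o\}$.
- **(D3)** $\{o\}\sqsubseteq V_x\sqsubseteq Num$ for each variable $x$, and $V_x\sqsubseteq\{o\}$ for each equation $x=1$.
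- **(D4)** For each equation $x+y=z$, with a fresh $U$: $\ U\sqsubseteq V_z$, $\ U\sim V_x$, $\ (V_z\sqcap\neg U)\sim V_y$.
- **(D5)** For each equation $x\cdot y=z$, with fresh $P_i\doteq R_i$ for $i=0,1,2$:
$$Sq\sqsubseteq P_0\sqcup P_1\sqcup P_2,\qquad P_0\sim V_z,$$
$$\exists R_0\sqsubseteq V_x,\qquad\exists R_0^-\sqsubseteq V_y,\qquad\exists R_1\sqsubseteq\neg V_x,\qquad\exists R_2^-\sqsubseteq\neg V_y .$$

**Lemma 3.** *For either kind of pairs, if $\mathcal O_\Sigma$ has a model of level $N$, then $\Sigma$ has a solution with values at most $N+1$. If $\Sigma$ has a solution, then $\mathcal O_\Sigma$ has an extensible model.*

*Proof.* Let $\mathcal I$ be a model. Put $c_0=o^{\mathcal I}$ and $c_{j+1}=\langle c_j,c_0\rangle$. By (D1), every element of $Num^{\mathcal I}$ other than $c_0$ has the form $\langle u,c_0\rangle$ with $u\in Num^{\mathcal I}$. By induction on rank it is some $c_j$. Since $c_j$ has rank at least $j$, we get $|Num^{\mathcal I}|\le N+1$.

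For $u,v\in Num^{\mathcal I}$, (D2) puts $\langle u,c_0\rangle$ and $\langle c_0,v\rangle$ in $T^{\mathcal I}$. By transitivity,
$$Sq^{\mathcal I}=T^{\mathcal I}=Num^{\mathcal I}\times Num^{\mathcal I}.$$
Consider an equation $x\cdot y=z$. A pair in $V_x^{\mathcal I}\times V_y^{\mathcal I}$ belongs to $Sq^{\mathcal I}$, hence to one of the $R_i^{\mathcal I}$. By (D5) it belongs to neither $R_1^{\mathcal I}$ nor $R_2^{\mathcal I}$. Together with the axioms on $R_0$, this gives $P_0^{\mathcal I}=R_0^{\mathcal I}=V_x^{\mathcal I}\times V_y^{\mathcal I}$. Hence $|V_z^{\mathcal I}|=|V_x^{\mathcal I}|\cdot|V_y^{\mathcal I}|$. With (D3) and (D4), it follows that $x\mapsto|V_x^{\mathcal I}|$ is a solution.

Conversely, let $\sigma$ be a solution with largest value $n$. Put $c_0=o^{\mathcal I}=\{\alpha\}$ and define the $c_j$ as before. Set
$$Num^{\mathcal I}=\{c_0,\dots,c_{n-1}\},\qquad G^{\mathcal I}=\{c_1,\dots,c_{n-1}\},\qquad e^{\mathcal I}=c_{n-1},$$
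$$T^{\mathcal I}=Num^{\mathcal I}\times Num^{\mathcal I},\qquad V_x^{\mathcal I}=\{c_j\mid j<\sigma(x)\}.$$
In (D4) take $U^{\mathcal I}=V_x^{\mathcal I}$. In (D5) take
$$R_0^{\mathcal I}=V_x^{\mathcal I}\times V_y^{\mathcal I},\quad R_1^{\mathcal I}=(Num^{\mathcal I}\setminus V_x^{\mathcal I})\times Num^{\mathcal I},\quad R_2^{\mathcal I}=Num^{\mathcal I}\times(Num^{\mathcal I}\setminus V_y^{\mathcal I}).$$
For each axiom $P\doteq R$, put $P^{\mathcal I}=R^{\mathcal I}$. The domain consists of the elements of $Num^{\mathcal I}$, the pairs in $T^{\mathcal I}$, and the extensions of the roles in the Mbox. It is finite, so it has finite level. The bijections required by $\sim$ exist because $\sigma$ is a solution. The model is extensible for the same reason as in Lemma 2. ∎

**Theorem 2 (Undecidability).** *Consistency is undecidable in $\mathcal{SOIFM}^r$ with either kind of pairs, and in $\mathcal{SIFM}^r$ with Kuratowski pairs. This holds for one fixed Mbox and one transitive role, even if no role in a functionality statement is transitive or occurs in the Mbox. In these cases the inconsistent ontologies are not recursively enumerable, and the least level of a model has no computable bound.*

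*Proof.* Obtain $\Sigma_n$ from $\Sigma_0$ by expressing $x_0=n$ with equations of the first two forms. These contribute nothing to the Mbox. By Lemma 3, $\mathcal O_{\Sigma_n}$ is consistent if and only if $n\in H$. For Kuratowski pairs, Lemma 1 removes the nominal and adds a fixed set of axioms. Only the roles introduced by $\sim$ occur in functionality statements.

The complement of $H$ is not recursively enumerable, which gives the claim on inconsistency. A computable bound on the level would bound the size of a solution by Lemma 3, and so would decide $H$. ∎

Hence these logics have no sound and complete effective refutation calculus, even one that need not terminate on consistent inputs.

## 6 Checking Consistency in $\mathcal{ALCHOIQM}^r$ with Primitive Pairs

In this section and the next, pairs are primitive. We reduce consistency to the VASS problem. Models have finite level but may be infinite, so the procedure has to handle infinitely many elements in one step.

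We first prepare the ontology, which we assume to mention at least one individual.

1. Take a fresh concept name $Dom$. State that it contains all individuals, all original concept names, and the domain and range of every role. Replace each original concept inclusion $C\sqsubseteq D$ by $Dom\sqcap C\sqsubseteq D$. For each role $R$ of $\mathcal M$ take a fresh concept name $P_R$, and add $r=_{\mathsf m}P_R$ whenever $r=_{\mathsf m}R$ is in $\mathcal M$.
2. Guess an equivalence relation on $\mathsf{dom}(\mathcal M)$. For all $a=_{\mathsf m}A$ and $b=_{\mathsf m}B$ in $\mathcal M$, add $a=b$ and $A\equiv B$ if $a$ and $b$ are equivalent. Otherwise add $a\ne b$ and $((A\sqcap\neg B)\sqcup(B\sqcap\neg A))(c)$, with $c$ fresh.

The first step preserves consistency: in one direction add the missing pairs to the domain, and in the other restrict to $Dom$. The second step corresponds to the three tableau rules of [14]. The input is consistent if and only if one of the resulting *prepared* ontologies is.

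The *colour* of an element $z$ is the set of roles $R$ of $\mathcal M$ such that $P_R$ holds at $z$. The *colour* of a pair of elements is the set of roles of $\mathcal M$ that contain it. An element or pair is *coloured* if its colour is non-empty.

**Definition 5 (Layered Model).** A *layered model* of a prepared ontology consists of an ordinary model $\mathcal J$ of $(\mathcal T,\mathcal A)$, a function $h:\Delta^{\mathcal J}\to\mathbb N$ with finite range, and a colour-preserving bijection $\pi$ from the coloured elements onto the coloured pairs, such that:

- **(L1)** if $\pi(z)=(x,y)$, then $h(x),h(y)<h(z)$;
- **(L2)** if $a=_{\mathsf m}A$ is in $\mathcal M$, then $a^{\mathcal J}$ is not coloured and $h(x)<h(a^{\mathcal J})$ for all $x\in A^{\mathcal J}$.

**Lemma 4.** *A prepared ontology is consistent if and only if it has a countable layered model.*

*Proof.* Given a model, let $h$ be the rank and $\pi$ the identity. An individual of $\mathsf{dom}(\mathcal M)$ denotes a set, which is not a primitive pair, so it is not coloured. Once the range of $h$ is fixed, Definition 5 is first-order. The Löwenheim–Skolem theorem gives a countable layered model.

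Conversely, define by recursion on $h$
$$\mathsf{set}(z)=\begin{cases}\{\mathsf{set}(x)\mid x\in A^{\mathcal J}\}&\text{if }z=a^{\mathcal J}\text{ and }a=_{\mathsf m}A\text{ is in }\mathcal M,\\ \langle\mathsf{set}(x),\mathsf{set}(y)\rangle&\text{if }\pi(z)=(x,y),\\ z,\text{ regarded as an atom,}&\text{otherwise.}\end{cases}$$
This is unambiguous by (L2) and the second preparation step.

We show that $\mathsf{set}(z)=\mathsf{set}(z')$ implies $z=z'$, by induction on $\max(h(z),h(z'))$. Both elements fall under the same clause. In the first clause, the induction hypothesis shows that the two concepts have the same extension, so the two individuals were guessed equal. In the second it gives $\pi(z)=\pi(z')$. The third is immediate.

Let $\mathcal I$ be the isomorphic image of $\mathcal J$ under $\mathsf{set}$. It has finite level, and it satisfies $(\mathcal T,\mathcal A)$ and all axioms $a=_{\mathsf m}A$. Since $\pi$ is a colour-preserving bijection, $P_R^{\mathcal I}=R^{\mathcal I}$. So the axioms $r=_{\mathsf m}R$ hold too. ∎

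*Remark 1.* This proof also works with transitive roles. Suppose that $\mathcal M$ mentions no roles and has $m$ individuals. Then we can guess values of $h$ in $\{1,\dots,m\}$ for these individuals and put $h=0$ elsewhere. Condition (L2) becomes the assertions $\neg A(b)$, for $a=_{\mathsf m}A$ and $h(b)\ge h(a)$. So level $m$ suffices, and consistency is a disjunction of exponentially many ordinary tests of polynomial size. By [16,18], it is in ExpTime for $\mathcal{SHIQ}$ and in NExpTime for $\mathcal{SHOIQ}$.

Next we make the axioms local. Introduce a concept name $N_a$ for each individual $a$ and a name for each subconcept. Write assertions as inclusions, for example $R(a,b)$ as $N_a\sqsubseteq\exists R.N_b$. Then $(\mathcal T,\mathcal A)$ amounts to:

- role inclusions;
- the requirement that each $N_a$ has exactly one instance;
- a concept $C_0$ that must hold everywhere.

Here $C_0$ is a Boolean combination of concept names and of concepts ${\ge}n\,R.B$ with $B$ a concept name. Let $K\ge1$ bound the numbers $n$.

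**Definition 6 (Types, Links and Profiles).**

- The *type* of $x$ lists the concept names that hold at $x$ and the role names that contain $(x,x)$.
- Suppose that $x\neq y$ and that the set $\eta$ of roles, including inverses, that contain $(x,y)$ is non-empty. The *link* from $x$ to $y$ is $\lambda=(\text{type of }x,\ \eta,\ \text{type of }y)$. We call $y$ a *$\lambda$-neighbour* of $x$ and write $\lambda^-$ for the link from $y$ to $x$.
- The *profile* of $x$ gives its type and, for each link $\lambda$, its number of $\lambda$-neighbours truncated at $K$.

We consider only types and links that respect the role inclusions. The profile of an element determines whether it satisfies $C_0$, and if it does we call the profile *good*. We write $p+\delta$ for the profile obtained from $p$ by adding $\delta(\lambda)$ to each count and truncating at $K$.

**The machine.** We describe a nondeterministic machine with finite control and counters ranging over $\mathbb N\cup\{\omega\}$. It can put or take either one token or infinitely many tokens. Taking infinitely many requires the value $\omega$ and leaves any chosen value.

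There are counters $\mathsf{free}(p)$ and $\mathsf{used}(p)$ for each profile $p$. Their tokens stand for the elements created so far. There is also a counter $\mathsf{stock}(\rho)$ for each non-empty colour $\rho$. Its tokens stand for pairs of that colour that have not yet been assigned to an element. The control records which individuals have been created.

The machine works in rounds. A round begins by creating its *new* elements, and elements of earlier rounds are *old*. Creating $\kappa\in\{1,\omega\}$ elements of type $\tau$ is subject to three conditions.

- **(C1)** If $N_a\in\tau$, then $\kappa=1$ and $a$ has not been created before. If also $a\in\mathsf{dom}(\mathcal M)$, then $\tau$ is not coloured.
- **(C2)** If $a=_{\mathsf m}A$ is in $\mathcal M$ and $a$ is created now or was created earlier, then $A\notin\tau$.
- **(C3)** If $\tau$ has a non-empty colour $\rho$, then $\kappa$ tokens are taken from $\mathsf{stock}(\rho)$.

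After all elements of the round have been created, every coloured pair that appears in the round is put in stock. Such a pair is a loop at a new element or one of the two directions of a new link. There are two kinds of round.

**Single round.** Create one element $z$ and keep its profile in the control. Repeat the following finitely often. Take one token or infinitely many tokens from some $\mathsf{free}(p)$, and join them to $z$ by one chosen link of the appropriate types. Update the profile of $z$, and put these tokens in the $\mathsf{used}$ counter of their updated profile. At the end, put $z$ in the $\mathsf{used}$ counter of its profile.

**Infinite round.**

1. Choose a non-empty set of types and create $\omega$ elements of each. The control keeps the set $X$ of profiles of the new elements.
2. Repeat the following finitely often. Take one token, the *centre*, from a $\mathsf{free}$ counter. For each $p\in X$ choose a non-empty set of options, where an option is a link to the centre or no link. Each option is applied to infinitely many of the new elements of profile $p$. Update $X$, and put the centre in the $\mathsf{used}$ counter of its updated profile.
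3. A *request* is a triple $(k,p,\delta)$. Here $k$ is "old" or "new", $p$ is a profile, and $p\in X$ if $k$ is "new". The function $\delta$ maps links to $\{0,\dots,K\}$ and vanishes on links that do not start at the type of $p$.

   Choose a set $\Gamma$ of requests in which every $p\in X$ occurs in a new request. Issue each request of $\Gamma$ infinitely often, and finitely many further requests one at a time. Every issued request $(k,p,\delta)$ must satisfy:

   **(∗)** if $\delta(\lambda)>0$, then some $(k',p',\delta')\in\Gamma$ has $\delta'(\lambda^-)>0$, with $k$ and $k'$ not both "old".

   Each issue puts a token in $\mathsf{used}(p+\delta)$. If the request is old, it also takes a token from $\mathsf{free}(p)$. For the stock, each link requested in $\Gamma$ counts as appearing infinitely often.

Between rounds, the machine may move tokens from $\mathsf{used}(p)$ to $\mathsf{free}(p)$. Once all individuals have been created, it may stop making rounds and discard tokens of good profiles. It *accepts* if all counters are then zero.

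## 7 Correctness of the Procedure

**Lemma 5 (From Models to Runs).** *If there is a countable layered model, then the machine has an accepting run.*

*Proof.* We create the elements of $(\mathcal J,h,\pi)$ in order of increasing $h$, and free all tokens after each round. Between rounds we maintain the following.

- $\mathsf{free}(p)$ counts the elements of profile $p$ in the restriction of $\mathcal J$ to the created elements.
- $\mathsf{stock}(\rho)$ counts the pairs of colour $\rho$ between created elements whose preimage under $\pi$ has not been created.

Individuals will be created in single rounds, so (C1)–(C3) can be met by (L1) and (L2). Any one element of the current layer can be added in a single round, because its old neighbours fall into finitely many groups according to profile and link. It remains to create a whole layer $L=h^{-1}(n)$ in finitely many rounds.

For a link $\lambda$, let $E_\lambda$ be the set of pairs $(x,y)$ with link $\lambda$ such that $y\in L$ and $h(x)\le n$. In each $E_\lambda$ choose a maximal family of pairs no two of which share an element. Let $F$ consist of the elements that occur in those chosen families that are finite. Then $F$ is finite, and maximality gives:

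**(†)** If some pair in $E_\lambda$ avoids $F$, then $E_\lambda$ contains infinitely many disjoint pairs.

The *pattern* of an element of $L\setminus F$ consists of its type and its link, if any, to each member of $F$. There are finitely many patterns. Let $L'$ consist of the elements whose pattern occurs infinitely often. Then $L\setminus L'$ is finite and contains all individuals in $L$. We create it in single rounds. If $L'\neq\emptyset$, we create $L'$ in one infinite round, as follows.

Each type in $L'$ occurs infinitely often, as phase 1 requires. In phase 2 take the members of $F$ as centres. The pattern of a new element determines its current profile and its link to the current centre. So each combination of profile and option that occurs does so infinitely often.

The links still missing are those between $L'$ and created elements outside $F$. For each created $x\notin F$, let $\delta_x(\lambda)$ be its number of missing $\lambda$-neighbours, truncated at $K$. Issue for $x$ the request consisting of its status as old or new, its current profile and $\delta_x$. Let $\Gamma$ be the set of requests issued infinitely often. There are finitely many possible requests. So every $p\in X$ occurs in a new request of $\Gamma$, and only finitely many issues lie outside $\Gamma$.

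To check (∗), consider a missing link $\lambda$ from $x$ to $y$.

- Suppose $y\in L'$. By (†), $E_\lambda$ contains infinitely many disjoint pairs $(x',y')$. All but finitely many avoid $F\cup(L\setminus L')$. This gives infinitely many new $y'$ with $\delta_{y'}(\lambda^-)>0$.
- Suppose $y\notin L'$. Then $x$ is new. The same argument applied to $(y,x)\in E_{\lambda^-}$ gives infinitely many $y'$ with $\delta_{y'}(\lambda^-)>0$.

In both cases infinitely many of these $y'$ share a request, which proves (∗). The argument also shows that every missing link occurs infinitely often, so the stock is updated correctly.

After the last layer all profiles are good, and the stock is empty because $\pi$ is onto. ∎

**Lemma 6 (From Runs to Models).** *If the machine has an accepting run, then there is a countable layered model.*

*Proof.* We follow the run and identify its tokens with actual elements and pairs. Taking infinitely many tokens can always be imitated, since a countably infinite set has an infinite subset whose complement has any prescribed size in $\mathbb N\cup\{\omega\}$. Let $h(z)$ be the number of the round that creates $z$. If $z$ is coloured, let $\pi(z)$ be the pair taken for it in (C3).

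Single rounds are carried out as described. For phase 2 of an infinite round, split the new elements of each profile into infinite parts, one for each option.

For phase 3, give each issue of an old request to the element taken for it. Distribute the issues of new requests bijectively among the new elements of the corresponding profiles. This is possible because every $p\in X$ occurs in a new request of $\Gamma$.

Enumerate the elements that hold a request and serve them in turn. When $x$ is served, supply each $\lambda$-neighbour that it still lacks by choosing an element $y\neq x$ such that:

- $y$ requests $\lambda^-$;
- $y$ has been neither served nor chosen before;
- $y$ is new if $x$ is old.

By (∗) there are infinitely many elements that meet the first and third conditions, and only finitely many have been served or chosen so far. An element is chosen at most once before its turn, for a link that it requests, and never afterwards. So it gains exactly the neighbours it requested. Every link requested in $\Gamma$ is made infinitely often, and by (∗) every link made is of this kind or is the inverse of one. This agrees with the counters.

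No two elements are linked twice. Every link made in a round has a new end, so it does not repeat a link of an earlier round. Within a round, an old element is taken at most once, because it then stays in a $\mathsf{used}$ counter. In particular, centres take no part in phase 3, and that phase links no two elements twice. Therefore the recorded profiles are the true ones, and each coloured pair enters the stock exactly once.

At the end all profiles are good, each $N_a$ has one instance, and the role inclusions hold. So we have a model of $(\mathcal T,\mathcal A)$. The stock is empty, so $\pi$ is a colour-preserving bijection. Pairs taken in (C3) come from earlier rounds, which gives (L1). An individual is the only new element of its round, so (C1) and (C2) give (L2). ∎

**Theorem 3 (Ackermann-Completeness).** *With primitive pairs, consistency in $\mathcal{LM}^r$ is decidable and Ackermann-complete for every logic $\mathcal L$ between $\mathcal{ALCOIF}$ and $\mathcal{ALCHOIQ}$.*

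*Proof.* Hardness is Theorem 1. By Lemmas 4–6, an ontology is consistent if and only if the machine of one of its prepared ontologies accepts.

A VASS simulates the machine by flagging in its state the counters whose value is $\omega$. Putting infinitely many tokens sets the flag. While the flag is set, operations on single tokens are skipped and the actual counter may be changed freely. Taking infinitely many tokens requires the flag and may clear it, which leaves an arbitrary finite value. Acceptance requires that no flag is set. The machine tests for zero only at the end, so the simulation is exact.

There are exponentially many prepared ontologies, types and links, and at most doubly exponentially many profiles and requests. The control stores only sets of such objects. So each VASS can be built in elementary time, and the upper bound of [10] applies. ∎

## 8 Conclusions and Future Work

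When only concepts have meta-modelling, well-foundedness is a condition on finitely many named individuals, and the number of these individuals bounds the level. When roles have meta-modelling, well-foundedness constrains anonymous elements too. With primitive pairs, this makes consistency for $\mathcal{ALCHOIQ}$ exactly as hard as VASS reachability, up to elementary reductions, and one transitive role makes it undecidable. With Kuratowski pairs, the two lower bounds already apply to $\mathcal{ALCIQ}$ and $\mathcal{SHIQ}$ respectively.

We have not proved an upper bound for Kuratowski pairs. There a named set can itself be a pair, as in Lemma 1, and Lemma 4 would have to account for such coincidences. It also remains to find the least number of roles with meta-modelling for which Theorem 2 holds.
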